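# The Symmetric Belief Propagation Projections Algorithm Converges up to Dimension Three and Can Fail in Dimension Four

Claude

*Autonomous unpublished manuscript*

***Abstract*—Walsh and Regalia embedded belief propagation in a Bregman projections algorithm acting on two convex sets $\mathcal P$ and $\mathcal Q$, and stated that this algorithm always converges for a symmetric (Mahalanobis) divergence. We ask what it converges to. The limit is shown to exist whenever $\mathcal P$ has dimension at most three, but not in general. For a plane $\mathcal Q$, an explicit semialgebraic convex body $\mathcal P\subset\mathbb R^4$, and suitable initializations, the iterates accumulate on an entire circle. This disproves the published convergence theorem. When $\mathcal P$ is smooth, or an orthogonal product of smooth sets, convergence holds in every finite dimension, and the limit is identified through a quadratic penalty problem. For arbitrary closed convex sets, every cluster point is near the two-step projection that plays the role of exact marginalization: the error is at most half the distance from the initialization to $\mathcal P$, and this constant is sharp.**

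***Index Terms*—belief propagation; convex programming; Dykstra's algorithm; nonconvergence; penalty methods; projections algorithms**

## I. Introduction

Belief propagation [1], [2] computes exact marginals on acyclic factor graphs and is widely used as an approximation on graphs with cycles. There it may oscillate or behave chaotically [3], and considerable effort has gone into understanding its dynamics geometrically [4], [5]. Comparison with projection methods is attractive because, on two intersecting closed convex subsets of Euclidean space, both alternating projections [6] and Dykstra's algorithm [7], [8] always converge.

Walsh and Regalia [9] made the comparison exact. They exhibited a hybrid of these two methods, defined for a general Bregman divergence and two fixed sets $\mathcal P$ and $\mathcal Q$, of which belief propagation is the instance associated with relative entropy. A related formulation is due to Alberge [10], and the representation in [9] has recently been applied to backpropagation [11]. Theorem 2 of [9] states that the hybrid converges for all closed convex sets once the divergence is symmetric. From this the authors conclude that asymmetry alone is responsible for the lack of a convergence guarantee. They also observe in examples that the limit is often near, but not equal to, the two-step projection corresponding to marginalization.

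The question pursued here is what the symmetric algorithm computes. Answering it requires reopening the question of convergence. The argument in [9] shows that successive iterates become close, but its last step infers from this that they have a limit.

Our main result, presented in §III and §IV, determines the dimensions in which that conclusion is true. It holds whenever $\dim\mathcal P\le3$, and it is false in $\mathbb R^4$, even with $\mathcal Q$ a linear subspace. Symmetry of the divergence therefore does not guarantee convergence. The positive half rests on a second descent function: besides decreasing the norm used in [9], the hybrid decreases the dual objective of Dykstra's algorithm, due to Han [12] and Gaffke and Mathar [13].

Spiraling counterexamples are known for other methods. Bauschke and Noll [14] made alternating projections accumulate on a circle using nonconvex sets. Bolte and Pauwels [15] obtained nonconvergence of several descent methods using convex functions with oscillating curvature. The construction here differs from both. Its sets are convex and also semialgebraic, a property that forces bounded iterates to converge for a broad class of descent methods [16].

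The necessary background is collected in §II. In §V we identify the limit when $\mathcal P$ is smooth, and give a sharp bound, valid for all closed convex sets, on the distance from any cluster point to the two-step projection. Section VI lists the questions that remain.

## II. Background

By [9, Lemma 1], the twice differentiable symmetric Bregman divergences have the form $(\mathbf x-\mathbf y)^T\mathbf A(\mathbf x-\mathbf y)$ with $\mathbf A$ positive definite. The substitution $\mathbf x\mapsto\mathbf A^{1/2}\mathbf x$ turns each of them into the squared Euclidean distance. We therefore work in Euclidean space $\mathbb R^N$; all results, including the counterexample, transfer to every such divergence.

### A. Projections and Normal Cones

For a nonempty closed convex set $\mathcal C$, let $\pi_{\mathcal C}$ be the projector and $d(\cdot,\mathcal C)$ the distance function. The normal cone at $\mathbf p\in\mathcal C$ is

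$$N_{\mathcal C}(\mathbf p)=\{\mathbf n:\langle\mathbf n,\mathbf x-\mathbf p\rangle\le0\ \text{ for all }\mathbf x\in\mathcal C\}.$$

We use two standard facts [17]. For $\mathbf p\in\mathcal C$ and all $\mathbf x,\mathbf y$,

$$\mathbf p=\pi_{\mathcal C}(\mathbf x)\iff\mathbf x-\mathbf p\in N_{\mathcal C}(\mathbf p),\tag{1}$$

$$\|\pi_{\mathcal C}(\mathbf x)-\pi_{\mathcal C}(\mathbf y)\|^2\le\langle\pi_{\mathcal C}(\mathbf x)-\pi_{\mathcal C}(\mathbf y),\mathbf x-\mathbf y\rangle.\tag{2}$$

By (2), both $\pi_{\mathcal C}$ and $I-\pi_{\mathcal C}$ are $1$-Lipschitz. The dimension of $\mathcal C$ is that of its affine hull.

### B. The Symmetric Belief Propagation Projections Algorithm

Throughout, $\mathcal P,\mathcal Q\subseteq\mathbb R^N$ are nonempty, closed and convex. They need not intersect. Starting from $\mathbf z_{-1}=\mathbf z$ and $\mathbf s_{-1}=\mathbf t_{-1}=\mathbf 0$, the algorithm [9, (24)–(28)] is, for $n\ge0$,

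$$\begin{aligned}
\mathbf k_n&=\pi_{\mathcal P}(\mathbf z_{n-1}+\mathbf s_{n-1}),&\mathbf s_n&=\mathbf z_{n-1}+\mathbf s_{n-1}-\mathbf k_n,\\
\mathbf r_n&=\pi_{\mathcal Q}(\mathbf k_n+\mathbf t_{n-1}),&\mathbf z_n&=\pi_{\mathcal P}(\mathbf r_n),\\
\mathbf t_n&=\mathbf k_n+\mathbf t_{n-1}-\mathbf z_n.
\end{aligned}\tag{3}$$

As in [9], *convergence* means that $\mathbf k_n$ and $\mathbf z_n$ have a common limit. Setting $\mathbf z_n=\mathbf r_n$ instead would give Dykstra's algorithm. The analog of exact marginalization is the *two-step projection* $\pi_{\mathcal P}(\pi_{\mathcal Q}(\mathbf z))$.

Define the continuous maps

$$\mathbf r(\mathbf s)=\pi_{\mathcal Q}(\mathbf z-\mathbf s),\qquad\mathbf p(\mathbf s)=\pi_{\mathcal P}(\mathbf r(\mathbf s)),\qquad\mathbf e(\mathbf s)=\mathbf r(\mathbf s)-\mathbf p(\mathbf s).$$

**Lemma 1** (Reduced Recursion)**:** We have $\mathbf s_0=\mathbf z-\pi_{\mathcal P}(\mathbf z)$ and, for $n\ge0$,

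$$\mathbf r_n=\mathbf r(\mathbf s_n),\qquad\mathbf z_n=\mathbf p(\mathbf s_n),\qquad\mathbf s_n\in N_{\mathcal P}(\mathbf k_n),\qquad\mathbf d_n:=\mathbf s_{n+1}-\mathbf s_n=\mathbf z_n-\mathbf k_{n+1}.\tag{4}$$

*Proof:* By (3), the sum $\mathbf k_n+\mathbf s_n+\mathbf t_{n-1}$ does not depend on $n$, and it equals $\mathbf z$ at $n=0$. This gives the first identity. The rest follows from (1) and (3). ■

## III. Convergence up to Dimension Three

We first derive constraints on the cluster points that hold in every dimension, and then show that in low dimension they determine a unique limit.

### A. Two Descent Functions

Let

$$\Phi(\mathbf y)=\max_{\mathbf q\in\mathcal Q}\Big(\langle\mathbf q,\mathbf y\rangle-\tfrac12\|\mathbf q\|^2\Big),\qquad h(\mathbf s)=\sup_{\mathbf x\in\mathcal P}\langle\mathbf s,\mathbf x\rangle,\qquad F(\mathbf s)=\Phi(\mathbf z-\mathbf s)+h(\mathbf s).$$

Up to a constant, $F$ is the dual objective of [12], [13] with the variable belonging to $\mathcal Q$ eliminated. The maximum defining $\Phi(\mathbf y)$ is attained at $\mathbf q=\pi_{\mathcal Q}(\mathbf y)$. With $\mathbf q'=\pi_{\mathcal Q}(\mathbf y')$, we have the standard bounds

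$$\tfrac12\|\mathbf q'-\mathbf q\|^2\le\Phi(\mathbf y')-\Phi(\mathbf y)-\langle\mathbf q,\mathbf y'-\mathbf y\rangle\le\tfrac12\|\mathbf y'-\mathbf y\|^2.\tag{5}$$

These follow from (1), since the middle expression equals both $\langle\mathbf q'-\mathbf q,\mathbf y'-\mathbf q'\rangle+\frac12\|\mathbf q'-\mathbf q\|^2$ and $\langle\mathbf q'-\mathbf q,\mathbf y-\mathbf q\rangle+\langle\mathbf q'-\mathbf q,\mathbf y'-\mathbf y\rangle-\frac12\|\mathbf q'-\mathbf q\|^2$.

The first inequality of the next proposition comes from [9]. The second is the additional ingredient we need.

**Prop. 1:** For all $n\ge0$,

$$\|\mathbf s_{n+1}\|^2\le\|\mathbf s_n\|^2-\|\mathbf d_n\|^2,\tag{6}$$

$$F(\mathbf s_{n+1})\le F(\mathbf s_n)-\tfrac12\|\mathbf d_n\|^2.\tag{7}$$

*Proof:* Since $\mathbf s_{n+1}\in N_{\mathcal P}(\mathbf k_{n+1})$ and $\mathbf z_n\in\mathcal P$, we have $\langle\mathbf s_{n+1},\mathbf d_n\rangle\le0$. Expanding $\|\mathbf s_{n+1}-\mathbf d_n\|^2$ gives (6).

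Next, $h(\mathbf s_n)=\langle\mathbf s_n,\mathbf k_n\rangle$ is finite for every $n$, and $h(\mathbf s_{n+1})\le h(\mathbf s_n)+\langle\mathbf d_n,\mathbf k_{n+1}\rangle$. Adding the upper bound in (5) yields

$$\begin{aligned}F(\mathbf s_{n+1})-F(\mathbf s_n)&\le\langle\mathbf k_{n+1}-\mathbf r_n,\mathbf d_n\rangle+\tfrac12\|\mathbf d_n\|^2\\&=-\tfrac12\|\mathbf d_n\|^2+\langle\mathbf r_n-\mathbf z_n,\mathbf k_{n+1}-\mathbf z_n\rangle.\end{aligned}$$

The last inner product is nonpositive by (1). ■

### B. The Cluster Points

By (6), $(\mathbf s_n)$ is bounded and $\mathbf d_n\to\mathbf 0$. A bounded sequence in $\mathbb R^N$ whose increments tend to zero has a nonempty, compact and connected set of cluster points [18]. Denote this set for $(\mathbf s_n)$ by $\Omega$. By (4), both $(\mathbf z_n)$ and $(\mathbf k_n)$ are bounded with cluster set $\mathbf p(\Omega)$. Hence the algorithm converges if and only if $\mathbf p$ is constant on $\Omega$.

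**Lemma 2:** For all $\mathbf s,\mathbf s'\in\Omega$,

$$\mathbf s,\ \mathbf e(\mathbf s)\in N_{\mathcal P}(\mathbf p(\mathbf s)),\tag{8}$$

$$\|\mathbf s\|=\|\mathbf s'\|\le d(\mathbf z,\mathcal P),\tag{9}$$

$$\langle\mathbf e(\mathbf s),\mathbf s'-\mathbf s\rangle\ge\tfrac12\|\mathbf r(\mathbf s')-\mathbf r(\mathbf s)\|^2.\tag{10}$$

*Proof:* Statement (9) follows from (6), and the assertion about $\mathbf e(\mathbf s)$ follows from (1). Along a subsequence with $\mathbf s_n\to\mathbf s$, we have $\mathbf k_n=\mathbf p(\mathbf s_{n-1})-\mathbf d_{n-1}\to\mathbf p(\mathbf s)$. Passing to the limit in $\mathbf s_n\in N_{\mathcal P}(\mathbf k_n)$ completes (8).

Along the same subsequence, $h(\mathbf s_n)=\langle\mathbf s_n,\mathbf k_n\rangle\to\langle\mathbf s,\mathbf p(\mathbf s)\rangle=h(\mathbf s)$, so $F(\mathbf s_n)\to F(\mathbf s)$. By (7), $F$ is therefore constant on $\Omega$. Combining $h(\mathbf s')\ge h(\mathbf s)+\langle\mathbf p(\mathbf s),\mathbf s'-\mathbf s\rangle$ with the lower bound in (5) gives

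$$0=F(\mathbf s')-F(\mathbf s)\ge-\langle\mathbf e(\mathbf s),\mathbf s'-\mathbf s\rangle+\tfrac12\|\mathbf r(\mathbf s')-\mathbf r(\mathbf s)\|^2.\qquad■$$

### C. The Convergence Theorem

**Theorem 1** (Convergence in Low Dimension)**:** If $\dim\mathcal P\le3$, then (3) converges for every $N$, every $\mathcal Q$, and every initialization.

The idea is that small displacements of both $\mathbf s$ and $\mathbf p$ along $\Omega$ are nearly orthogonal to the two normals in (8). In three dimensions this forces the displacements to be nearly parallel, and (2) then prevents $\mathbf p$ from moving.

*Proof:* Let $V$ be the linear space parallel to the affine hull of $\mathcal P$, and let a tilde denote orthogonal projection onto $V$. For $\mathbf s,\mathbf s'\in\Omega$, write $\mathbf e=\mathbf e(\mathbf s)$, $\mathbf e'=\mathbf e(\mathbf s')$ and $\Delta\mathbf e=\mathbf e'-\mathbf e$, and likewise for $\mathbf r$, $\mathbf p$ and $\mathbf s$.

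Since $\mathbf d_n\in V$, both $\Delta\mathbf s$ and $\Delta\mathbf p$ lie in $V$. In particular, by (9), $\|\tilde{\mathbf s}\|$ is constant on $\Omega$. By (8), $\tilde{\mathbf s}$ and $\tilde{\mathbf e}$ belong to $N_{\mathcal P}(\mathbf p)\cap V$. This cone contains no line, because $\mathcal P-\mathbf p$ spans $V$.

*Case 1: $\tilde{\mathbf s}$ and $\tilde{\mathbf e}$ are linearly dependent for some $\mathbf s\in\Omega$.* If $\tilde{\mathbf s}=\mathbf 0$, then $\Omega$ is a single point. Otherwise $\tilde{\mathbf e}=\lambda\tilde{\mathbf s}$ with $\lambda\ge0$, and for every $\mathbf s'\in\Omega$,

$$\langle\mathbf e,\Delta\mathbf s\rangle=\lambda\langle\mathbf s,\Delta\mathbf s\rangle=-\tfrac\lambda2\|\Delta\mathbf s\|^2\le0.$$

By (10), $\mathbf r$ is constant on $\Omega$, and so is $\mathbf p$.

*Case 2: $\tilde{\mathbf s}$ and $\tilde{\mathbf e}$ span a plane $W(\mathbf s)$ for every $\mathbf s\in\Omega$.* By compactness there is a constant $C$ such that, for all $\mathbf s\in\Omega$ and $\mathbf x\in V$,

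$$\|\pi_{W(\mathbf s)}(\mathbf x)\|\le C\max\{|\langle\mathbf s,\mathbf x\rangle|,|\langle\mathbf e,\mathbf x\rangle|\}.$$

Take distinct $\mathbf s,\mathbf s'\in\Omega$ and put $\delta=\|\Delta\mathbf s\|$, so that $\|\Delta\mathbf e\|\le\|\Delta\mathbf r\|\le\delta$. Lemma 2 gives

$$\begin{aligned}\langle\mathbf s,\Delta\mathbf s\rangle&\le0\le\langle\mathbf s',\Delta\mathbf s\rangle,&\quad\langle\mathbf e',\Delta\mathbf s\rangle&\le0\le\langle\mathbf e,\Delta\mathbf s\rangle,\\\langle\mathbf s,\Delta\mathbf p\rangle&\le0\le\langle\mathbf s',\Delta\mathbf p\rangle,&\quad\langle\mathbf e,\Delta\mathbf p\rangle&\le0\le\langle\mathbf e',\Delta\mathbf p\rangle.\end{aligned}$$

In each pair, either member is bounded in absolute value by the gap between the two. Consequently the unit vector $\mathbf u=\Delta\mathbf s/\delta$ has a projection onto $W(\mathbf s)$ of norm at most $C\delta$. The same holds for $\mathbf v=\Delta\mathbf p/\|\Delta\mathbf p\|$ when $\Delta\mathbf p\ne\mathbf 0$.

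If $\dim V=2$, this says that $\delta\ge1/C$ for all distinct pairs, so the connected set $\Omega$ is a point.

If $\dim V=3$, let $\mathbf w(\mathbf s)$ be the normalized cross product of $\tilde{\mathbf s}$ and $\tilde{\mathbf e}$ in $V$. Each of $\mathbf u,\mathbf v$ is within $2C\delta$ of one of $\pm\mathbf w(\mathbf s)$. Suppose $C\delta\le1/4$ and $\Delta\mathbf p\ne\mathbf 0$. Opposite signs would give $\|\mathbf u+\mathbf v\|\le1$, which is impossible because $\langle\Delta\mathbf s,\Delta\mathbf p\rangle\ge0$. Thus $\|\mathbf u-\mathbf v\|\le4C\delta$. Applying (2) to $\mathcal P$ gives $\langle\Delta\mathbf r,\mathbf v\rangle\ge0$, and applying it to $\mathcal Q$ then gives

$$\|\Delta\mathbf r\|^2\le-\delta\langle\Delta\mathbf r,\mathbf u\rangle\le\delta\langle\Delta\mathbf r,\mathbf v-\mathbf u\rangle\le4C\delta^2\|\Delta\mathbf r\|.$$

Since $\|\Delta\mathbf p\|\le\|\Delta\mathbf r\|$, we obtain, whether or not $\Delta\mathbf p$ vanishes,

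$$\|\Delta\mathbf p\|\le4C\|\Delta\mathbf s\|^2\qquad\text{whenever }C\|\Delta\mathbf s\|\le1/4.\tag{11}$$

We finish with a covering argument of Sard type. Fix $\mathbf s^\circ\in\Omega$ and a neighborhood $\Omega^\circ$ of it in $\Omega$, of diameter at most $1/(4C)$, on which $\|\mathbf w(\mathbf s)-\mathbf w(\mathbf s^\circ)\|\le1/4$. For any two distinct points of $\Omega^\circ$ we have $|\langle\mathbf u,\mathbf w(\mathbf s^\circ)\rangle|\ge1/4$. Cutting $\Omega^\circ$ into $K$ equal slabs perpendicular to $\mathbf w(\mathbf s^\circ)$ therefore gives pieces of diameter $O(1/K)$. By (11), their images under $\mathbf p$ have diameter $O(1/K^2)$.

Letting $K\to\infty$ shows that each coordinate of $\mathbf p$ maps $\Omega^\circ$ to a Lebesgue null set. By compactness the same is true of $\Omega$. That image is an interval because $\Omega$ is connected, so it is a single point. ■

## IV. Nonconvergence in Dimension Four

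Identify $\mathbb R^4$ with $\mathbb C^2$, and write $[\mathbf x,\mathbf y]=x_1\bar y_1+x_2\bar y_2$, so that $\langle\mathbf x,\mathbf y\rangle=\operatorname{Re}[\mathbf x,\mathbf y]$. Fix an integer $m\ge2$; the case $m=2$ already gives a counterexample. For $0\le u\le1$, let

$$\begin{aligned}a(u)&=10-4u^{2m-1},&b(u)&=5-8u^{2m-1}+(4-\tfrac2m)u^{2m},\\\omega(u)&=\frac{u^m}{m+1},&\psi(u)&=\arctan\omega(u),\\\kappa(u)&=2-u,&\rho(u)&=a(u)+\kappa(u)b(u).\end{aligned}\tag{12}$$

Then $b'=\kappa a'$ and $b(1)\ge0$, so $b>0$ on $[0,1)$. We also have

$$b(u)\le5-4u^{2m-1},\qquad0\le\psi(u)\le\omega(u)\le\tfrac13u^m,\qquad-\rho'=b-(1+\kappa^2)a'\ge-2a'.\tag{13}$$

Thus $\rho$ decreases strictly from $\rho(0)=20$ to $\rho(1)<7$, and $\rho'(0)=-5$. Put $\mathbf c(u)=(a(u),b(u)e^{i\psi(u)})$ and $\mathbf c_0=\mathbf c(0)=(10,5)$, and define

$$\mathcal P=\operatorname{conv}\{e^{i\theta}\mathbf c(u):\theta\in\mathbb R,\ 0\le u\le1\},\qquad\mathcal Q=\mathbb C\times\{0\}.\tag{14}$$

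The set $\mathcal P$ is the convex hull of a compact semialgebraic set, so it is compact and semialgebraic. It has the origin in its interior, since $\mathbf c(0)$ and $\mathbf c(1)$ are independent over $\mathbb C$. Both projectors commute with multiplication by $e^{i\theta}$.

**Theorem 2** (A Circle of Cluster Points)**:** Run (3) on the sets (14) from $\mathbf z=(0,\mu)$ with $\mu\ge135$. Then both $(\mathbf k_n)$ and $(\mathbf z_n)$ have the entire circle $\{e^{i\theta}\mathbf c_0:\theta\in\mathbb R\}$ as their set of cluster points. Moreover, for some $c>0$ and all $n\ge1$,

$$\|\mathbf k_{n+1}-\mathbf z_n\|\ge c\,n^{-m/(2m-2)}.$$

The underlying projection problem is trivial: $\pi_{\mathcal Q}(\mathbf z)=\mathbf 0$ lies inside $\mathcal P$, so the two-step projection and the limit of Dykstra's algorithm are both $\mathbf 0$. In the hybrid, $\mathbf z_n$ is a rotated copy of $\mathbf c(u_n)$ with $u_n\to0$. The moduli of its coordinates differ from those of $\mathbf c_0$ by $O(u_n^{2m-1})$, which is summable. The twist $\psi$, however, rotates the state by an angle of order $u_n^m$ per iteration, which is not summable.

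The proof uses two lemmas that give the required projections exactly. They are verified in Appendices A and B.

**Lemma 3:** For $0\le u\le1$, $\ \pi_{\mathcal P}\big((\rho(u),0)\big)=\mathbf c(u)$.

**Lemma 4:** Suppose that $\sigma=[\mathbf s,\mathbf c_0]$ is real and at least $250$, and that the first coordinate of $\mathbf s$ is $-Re^{-i\ell}$ with $0\le R\le20$ and $0\le\ell\le1/3$. Then $\mathbf s\in N_{\mathcal P}(\mathbf c_0)$.

*Proof of Theorem 2:* We show by induction that there are real numbers $\theta_n,\varphi_n,\sigma_n$ and $u_n\in(0,1)$ such that

$$\begin{gathered}(\mathbf s_n)_1=-\rho(u_n)e^{i\theta_n},\qquad[\mathbf s_n,\mathbf c_0]=\sigma_ne^{i\varphi_n},\qquad\mathbf k_n=e^{i\varphi_n}\mathbf c_0,\\0\le\varphi_n-\theta_n\le\omega(u_n),\qquad\sigma_n+30\rho(u_n)\ge850.\end{gathered}\tag{15}$$

The last condition implies $\sigma_n\ge250$.

For $n=0$, the vector $\mathbf z-\mathbf c_0=(-10,\mu-5)$ satisfies $[\mathbf z-\mathbf c_0,\mathbf c_0]=5\mu-125\ge550$. Lemma 4 and (1) give $\mathbf k_0=\mathbf c_0$. Hence (15) holds with $\theta_0=\varphi_0=0$, $\sigma_0=5\mu-125$ and $\rho(u_0)=10$.

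Assume (15) at index $n$. Write $u=u_n$ and $\ell=\varphi_n-\theta_n$, and evaluate the functions (12) at $u$ unless otherwise indicated. Lemmas 1 and 3 give

$$\mathbf r_n=(\rho e^{i\theta_n},0),\qquad\mathbf z_n=e^{i\theta_n}\mathbf c(u).$$

Therefore $[\mathbf s_n+\mathbf z_n,\mathbf c_0]=e^{i\theta_n}X$, where

$$X=\sigma_ne^{i\ell}+10a+5be^{i\psi}.$$

All three summands have argument in $[0,\omega]$, so $\delta_n:=\arg X$ lies in $[0,\omega]$. Define

$$\varphi_{n+1}=\theta_n+\delta_n,\qquad\sigma_{n+1}=|X|-125,\qquad\mathbf s^+=\mathbf s_n+\mathbf z_n-e^{i\varphi_{n+1}}\mathbf c_0.$$

We will verify that $\mathbf s^+=\mathbf s_{n+1}$. Since $\|\mathbf c_0\|^2=125$, we have $[\mathbf s^+,\mathbf c_0]=\sigma_{n+1}e^{i\varphi_{n+1}}$. The first coordinate of $\mathbf s^+$ is $-e^{i\theta_n}Y$, where

$$Y=\kappa b+10e^{i\delta_n}.$$

Set $\theta_{n+1}=\theta_n+\arg Y$. As $0\le\kappa b<10$, we have $|Y|<20$ and

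$$\tfrac12\delta_n\le\theta_{n+1}-\theta_n\le\delta_n.\tag{16}$$

Also $\kappa b+10=\rho+4u^{2m-1}$ and $10(1-\cos\delta_n)\le\frac59u^{2m}$. Bounding $|Y|$ below by $\operatorname{Re}Y$ and above by the triangle inequality gives

$$\rho+3u^{2m-1}\le|Y|\le\rho+4u^{2m-1}.\tag{17}$$

Thus $|Y|=\rho(u_{n+1})$ for a unique $u_{n+1}\in(0,u)$. The last inequality in (13), together with (17), gives

$$8\,(u^{2m-1}-u_{n+1}^{2m-1})\le\rho(u_{n+1})-\rho(u)\le4u^{2m-1}.$$

Hence $(u_{n+1}/u)^m\ge(u_{n+1}/u)^{2m-1}\ge\frac12$. By (16),

$$0\le\varphi_{n+1}-\theta_{n+1}\le\tfrac12\delta_n\le\tfrac12\omega(u)\le\omega(u_{n+1}).$$

To control $\sigma_{n+1}$, note that $125-80u^{2m-1}+15u^{2m}\le10a+5b\le125$, and that

$$\sigma_n+125\ge|X|\ge\operatorname{Re}(e^{-i\ell}X)\ge\sigma_n+(10a+5b)\cos\omega\ge\sigma_n+10a+5b-\tfrac{125}{18}u^{2m}.$$

It follows that

$$\sigma_n-80u^{2m-1}\le\sigma_{n+1}\le\sigma_n.\tag{18}$$

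By (17) and (18), $\sigma_{n+1}+30\rho(u_{n+1})\ge850$, so $\sigma_{n+1}\ge250$. Lemma 4 now applies to $e^{-i\varphi_{n+1}}\mathbf s^+$ and shows that $\mathbf s^+\in N_{\mathcal P}(e^{i\varphi_{n+1}}\mathbf c_0)$. By (1), $\mathbf k_{n+1}=e^{i\varphi_{n+1}}\mathbf c_0$ and $\mathbf s_{n+1}=\mathbf s^+$. This completes the induction.

It remains to sum the rotations. Write $\asymp$ for comparability up to positive constants independent of $n$, and put $\varepsilon_n=20-\rho(u_n)>0$. By (17), $\varepsilon_n-\varepsilon_{n+1}\asymp u_n^{2m-1}$, so $u_n\to0$. Since $\rho'(0)=-5$, we have $\varepsilon_n\asymp u_n\asymp u_{n+1}\asymp\varepsilon_{n+1}$. The mean value theorem then gives

$$\varepsilon_{n+1}^{-(2m-2)}-\varepsilon_n^{-(2m-2)}\asymp1,$$

and therefore $u_n\asymp n^{-1/(2m-2)}$. Furthermore,

$$\omega(u_n)\ge\delta_n\ge\sin\delta_n=\frac{\operatorname{Im}X}{|X|}\ge\frac{5\,b(u_0)\sin\psi(u_n)}{\sigma_0+125}.$$

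Together with (16), this yields

$$\theta_{n+1}-\theta_n\asymp\delta_n\asymp u_n^m\asymp n^{-m/(2m-2)}.\tag{19}$$

As $m/(2m-2)\le1$, the angles $\theta_n$ increase to infinity with increments tending to zero. So $e^{i\theta_n}$ accumulates at every point of the unit circle. Both $\mathbf k_n-e^{i\theta_n}\mathbf c_0$ and $\mathbf z_n-e^{i\theta_n}\mathbf c_0$ tend to zero, which proves the first claim.

The first coordinate of $\mathbf k_{n+1}-\mathbf z_n$ has modulus $|10e^{i\delta_n}-a(u_n)|\ge10\sin\delta_n$. The second claim now follows from (19). ■

Embedding $\mathbb R^4$ in $\mathbb R^N$ and recalling Theorem 1, we obtain the exact range of validity of [9, Theorem 2].

**Corollary 1:** Fix a Mahalanobis divergence on $\mathbb R^N$. The belief propagation Bregman projections algorithm converges for all nonempty closed convex $\mathcal P,\mathcal Q$ and all initializations if and only if $N\le3$.

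*Remark:* The valid part of the argument in [9] gives $\sum_n\|\mathbf k_{n+1}-\mathbf z_n\|^2<\infty$. Its exponent cannot be lowered: given $0<q<2$, Theorem 2 with $2-2/m\ge q$ makes the sum of $q$th powers infinite. Nor does averaging the iterates restore convergence. Hardy's Tauberian theorem [19] states that a sequence with increments $O(1/n)$ converges if its arithmetic means do. For $m=2$ it applies to $e^{i\theta_n}$ by (19), so the arithmetic means of $\mathbf z_n$ have no limit.

## V. Location of the Limit

We now return to the question of what the algorithm computes.

### A. Smooth Sets and Quadratic Penalties

Call a closed convex set *smooth* if each of its normal cones is $\{\mathbf 0\}$ or a single ray. Half-spaces, balls and convex bodies with differentiable boundary are examples. We also allow products of such sets, and denote the blocks of a vector by superscripts.

**Theorem 3** (The Limit Solves a Penalty Problem)**:** Suppose $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_J$ with respect to an orthogonal decomposition of $\mathbb R^N$, where each $\mathcal P_j$ is smooth in its block. Then for every $\mathcal Q$ and $\mathbf z$, the sequence $\mathbf r_n$ has a limit $\mathbf r_\infty$, and $\mathbf k_n,\mathbf z_n\to\pi_{\mathcal P}(\mathbf r_\infty)$. There are weights $\gamma_j\in[0,\infty]$, depending on the sets and on $\mathbf z$, such that

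$$\mathbf r_\infty=\arg\min_{\mathbf q\in\mathcal Q}\Big(\|\mathbf q-\mathbf z\|^2+\sum_{j=1}^J\gamma_j\,d(\mathbf q^j,\mathcal P_j)^2\Big).\tag{20}$$

An infinite weight stands for the constraint $\mathbf q^j\in\mathcal P_j$.

*Proof:* Projection onto $\mathcal P$ acts blockwise, so

$$\|\mathbf s_{n+1}^j\|=d(\mathbf z_n^j+\mathbf s_n^j,\mathcal P_j)\le\|\mathbf s_n^j\|.$$

Each block norm is therefore constant on $\Omega$. Fix $\mathbf s\in\Omega$, put $\mathbf e=\mathbf e(\mathbf s)$, and let $\mathbf s'\in\Omega$. If $\mathbf s^j=\mathbf 0$, then $(\mathbf s')^j=\mathbf 0$. Otherwise (8) and smoothness make $\mathbf e^j$ a nonnegative multiple of $\mathbf s^j$. In both cases $\langle\mathbf e^j,(\mathbf s')^j-\mathbf s^j\rangle\le0$. Summing over $j$ and using (10) shows that $\mathbf r$ is constant on $\Omega$. This proves convergence, with $\mathbf r_\infty=\mathbf r(\mathbf s)$.

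If $\mathbf e^j\ne\mathbf 0$, smoothness gives $\mathbf s^j=\gamma_j\mathbf e^j$ for some finite $\gamma_j\ge0$. This vector is the gradient of $\frac12\gamma_j\,d(\cdot,\mathcal P_j)^2$ at $\mathbf r_\infty^j$. If $\mathbf e^j=\mathbf 0$, take $\gamma_j=\infty$. Then $\mathbf r_\infty^j\in\mathcal P_j$ and $\mathbf s^j\in N_{\mathcal P_j}(\mathbf r_\infty^j)$.

Thus $\mathbf r_\infty-\mathbf z+\mathbf s$ is a subgradient at $\mathbf r_\infty$ of half the objective in (20). Its negative belongs to $N_{\mathcal Q}(\mathbf r_\infty)$ by (1). Hence $\mathbf r_\infty$ is a minimizer, and it is the only one by strict convexity. ■

For $J=1$, the candidate limits form a one-parameter family. The weight $\gamma=0$ gives the two-step projection. The weight $\gamma=\infty$ gives $\pi_{\mathcal P\cap\mathcal Q}(\mathbf z)$ when the sets intersect, and this is the limit of Dykstra's algorithm. The hybrid stops on the classical quadratic penalty path between these two answers.

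**Example 1** (All Intermediate Weights Occur)**:** In $\mathbb R^2$, let $\mathcal P=\{x_2\le0\}$, $\mathcal Q=\{x_1=x_2\}$ and $\mathbf z=(\alpha,1)$ with $\alpha>0$. Then $\mathbf s_n=(0,1)$ and $\mathbf r_n=(\alpha/2,\alpha/2)$ for all $n\ge0$. This solves (20) exactly when $\gamma=2/\alpha$.

Theorem 3 also supplies a simple repair of the algorithm.

**Corollary 2:** For any $\mathcal P$, $\mathcal Q$, $\mathbf z$ and $\epsilon>0$, iteration (3) converges when $\mathcal P$ is replaced by $\{\mathbf x:d(\mathbf x,\mathcal P)\le\epsilon\}$.

*Proof:* Every boundary point of the enlarged set lies on a ball of radius $\epsilon$ contained in that set. The set is therefore smooth. ■

### B. Distance to the Two-Step Projection

The next bound needs neither smoothness nor convergence. It quantifies the proximity observed in [9, Fig. 6].

**Theorem 4** (Sharp Error Bound)**:** For arbitrary $\mathcal P$, $\mathcal Q$ and $\mathbf z$, every cluster point $\mathbf p$ of $(\mathbf z_n)$ satisfies

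$$\|\mathbf p-\pi_{\mathcal P}(\pi_{\mathcal Q}(\mathbf z))\|\le\tfrac12\,d(\mathbf z,\mathcal P).$$

The constant $1/2$ cannot be reduced.

*Proof:* Write $\mathbf p=\mathbf p(\mathbf s)$ and $\mathbf r=\mathbf r(\mathbf s)$ with $\mathbf s\in\Omega$. Put $\mathbf r^\circ=\pi_{\mathcal Q}(\mathbf z)$ and $\mathbf p^\circ=\pi_{\mathcal P}(\mathbf r^\circ)$. Applying (2) to $\mathcal Q$ gives $\|\mathbf r^\circ-\mathbf r\|^2\le\langle\mathbf r^\circ-\mathbf r,\mathbf s\rangle$, which is equivalent to $\|\mathbf r^\circ-\mathbf r-\frac12\mathbf s\|\le\frac12\|\mathbf s\|$. By (8), $\langle\mathbf p^\circ-\mathbf p,\mathbf s\rangle\le0$. Applying (2) to $\mathcal P$ now gives

$$\|\mathbf p^\circ-\mathbf p\|^2\le\langle\mathbf p^\circ-\mathbf p,\mathbf r^\circ-\mathbf r-\tfrac12\mathbf s\rangle\le\tfrac12\|\mathbf p^\circ-\mathbf p\|\,\|\mathbf s\|,$$

and the bound follows from (9).

For equality, take $\mathcal P=\{x_2=0\}$, $\mathcal Q=\{x_1=x_2\}$ and $\mathbf z=(0,1)$ in $\mathbb R^2$. Then $\mathbf z_n=\mathbf 0$ for all $n\ge0$, while $\mathbf p^\circ=(1/2,0)$. ■

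## VI. Conclusions and Extensions

With a symmetric divergence, the belief propagation projections algorithm differs from Dykstra's algorithm by one extra projection. That projection is enough to destroy the convergence guarantee, and it first does so in dimension four. Asymmetry is thus not the only obstruction to convergence in this family of algorithms: the singularities of $\mathcal P$ matter as well. When $\mathcal P$ is smooth, the algorithm solves a penalized best approximation problem. In all cases its cluster points approximate the two-step projection to within the sharp bound of Theorem 4.

These results do not affect the representation of belief propagation in [9, Theorem 1], and they make no claim about the relative entropy case. Two questions remain open. The initializations in Theorem 2 form a null set, and we do not know whether nonconvergence can occur on a set of positive measure. Nor do we know whether some asymmetric Bregman divergence yields convergence for all pairs of convex sets in dimension four.

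## Appendix A: Proof of Lemma 3

By (14), a vector $\mathbf n$ belongs to $N_{\mathcal P}(\mathbf c(u))$ provided that $[\mathbf c(u),\mathbf n]$ is real and

$$|[\mathbf c(v),\mathbf n]|\le[\mathbf c(u),\mathbf n]\qquad\text{for all }v\in[0,1].\tag{21}$$

Fix $u$, write $\kappa=\kappa(u)$, and let $\mathbf n=(\kappa,-e^{i\psi(u)})$. Since $(\rho(u),0)-\mathbf c(u)=b(u)\mathbf n$ and $b(u)\ge0$, it suffices to prove (21) for this $\mathbf n$. Put

$$g(v)=\kappa a(v)-b(v)=15-10u+4uv^{2m-1}-(4-\tfrac2m)v^{2m},$$

so that $[\mathbf c(u),\mathbf n]=g(u)$. We have $g(v)\ge5\kappa$. Indeed, for fixed $v$ both sides are affine in $u$, and the inequality holds at $u=0$ and at $u=1$. Direct expansion gives

$$g(u)-g(v)=\tfrac2m(u^m-v^m)^2+\tfrac4m\,v^m\big(u^m-v^m-mv^{m-1}(u-v)\big).$$

The last term is nonnegative by convexity of $u\mapsto u^m$. Multiplying by $g(u)+g(v)\ge10\kappa$ yields

$$g(u)^2-g(v)^2\ge\frac{20\kappa}{m}(u^m-v^m)^2.$$

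On the other hand, $0\le a(v)b(v)\le50$ and $\arctan$ is $1$-Lipschitz, so

$$\begin{aligned}|[\mathbf c(v),\mathbf n]|^2&=g(v)^2+2\kappa a(v)b(v)\big(1-\cos(\psi(v)-\psi(u))\big)\\&\le g(v)^2+\frac{50\kappa}{(m+1)^2}(u^m-v^m)^2.\end{aligned}$$

Because $(m+1)^2\ge4m$, the right-hand side is at most $g(u)^2$. This proves (21). ■

## Appendix B: Proof of Lemma 4

We verify (21) with $u=0$ and $\mathbf n=\mathbf s$. The second coordinate of $\mathbf s$ is $\sigma/5+2Re^{-i\ell}$. Evaluating $a,b,\psi$ at $v\in[0,1]$, we obtain

$$e^{-i\psi}[\mathbf c(v),\mathbf s]=\frac b5\,\sigma+RZ,\qquad Z=2b\big(e^{i\ell}-e^{i(\ell-\psi)}\big)-(a-2b)e^{i(\ell-\psi)}.$$

Here $a-2b=12v^{2m-1}-(8-\frac4m)v^{2m}$, so

$$0\le a-2b\le6v^{2m-2}\,v(2-v)\le6v^m.$$

By (13), it follows that $|Z|\le10\psi+6v^m\le10v^m$. Since $\cos(\ell-\psi)\ge0$ and $\sin\ell\sin\psi\ge0$, we also have

$$\operatorname{Re}Z\le2b\big(\cos\ell\,(1-\cos\psi)-\sin\ell\sin\psi\big)\le5\psi^2\le v^{2m}.$$

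Finally, (13) gives $(b/5)^2\le b/5\le1-\frac45v^{2m-1}$. Using $R\le20$, we conclude that

$$|[\mathbf c(v),\mathbf s]|^2\le\sigma^2\big(1-\tfrac45v^{2m-1}\big)+(40\sigma+40000)\,v^{2m}\le\sigma^2,$$

because $\frac45\sigma^2\ge40\sigma+40000$ for $\sigma\ge250$. As $[\mathbf c_0,\mathbf s]=\sigma$, this is (21). ■

## References

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. San Mateo, CA: Morgan Kaufmann, 1988.

[2] F. R. Kschischang, B. J. Frey, and H.-A. Loeliger, "Factor graphs and the sum-product algorithm," *IEEE Trans. Information Theory*, vol. 47, no. 2, pp. 498–519, 2001.

[3] L. Kocarev, F. Lehmann, G. M. Maggio, B. Scanavino, Z. Tasev, and A. Vardy, "Nonlinear dynamics of iterative decoding systems: Analysis and applications," *IEEE Trans. Information Theory*, vol. 52, no. 4, pp. 1366–1384, 2006.

[4] T. Richardson, "The geometry of turbo-decoding dynamics," *IEEE Trans. Information Theory*, vol. 46, no. 1, pp. 9–23, 2000.

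[5] S. Ikeda, T. Tanaka, and S. Amari, "Information geometry of turbo and low-density parity-check codes," *IEEE Trans. Information Theory*, vol. 50, no. 6, pp. 1097–1114, 2004.

[6] W. Cheney and A. A. Goldstein, "Proximity maps for convex sets," *Proc. Amer. Math. Soc.*, vol. 10, pp. 448–450, 1959.

[7] J. P. Boyle and R. L. Dykstra, "A method for finding projections onto the intersection of convex sets in Hilbert spaces," in *Advances in Order Restricted Statistical Inference*. Springer, 1986, pp. 28–47.

[8] H. H. Bauschke and J. M. Borwein, "Dykstra's alternating projection algorithm for two sets," *J. Approximation Theory*, vol. 79, no. 3, pp. 418–443, 1994.

[9] J. M. Walsh and P. A. Regalia, "Belief propagation, Dykstra's algorithm, and iterated information projections," *IEEE Trans. Information Theory*, vol. 56, no. 8, pp. 4114–4128, 2010.

[10] F. Alberge, "Iterative decoding as Dykstra's algorithm with alternate I-projection and reverse I-projection," in *Proc. European Signal Processing Conference*, 2008.

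[11] M. Krishan Lal, "Backpropagation from KL projections: Differential and exact I-projection correspondences," arXiv:2512.24335.

[12] S.-P. Han, "A successive projection method," *Mathematical Programming*, vol. 40, pp. 1–14, 1988.

[13] N. Gaffke and R. Mathar, "A cyclic projection algorithm via duality," *Metrika*, vol. 36, pp. 29–54, 1989.

[14] H. H. Bauschke and D. Noll, "On cluster points of alternating projections," arXiv:1307.2712, 2013.

[15] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[16] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Mathematical Programming*, vol. 137, pp. 91–129, 2013.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

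[18] A. M. Ostrowski, *Solution of Equations in Euclidean and Banach Spaces*. New York: Academic Press, 1973.

[19] G. H. Hardy, *Divergent Series*. Oxford: Clarendon Press, 1949.
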